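# Sharp bounds for the effect of reordering in multistep extragradient-like schemes with affine data

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we determine how much the order of the steps can affect the speed of multistep implicit and explicit extragradient-like schemes. We treat $N$ affine inverse strongly monotone mappings on a Hilbert space, with constant step sizes and regularization parameter $t$, respectively $c/(n+n_0)$ with $c$ large enough. For $N\ge3$ and $0<a\le1$, an error bound $O(t^a)$ always survives reordering if and only if $a<1/2$. At $a=1/2$ the exact worst-case loss is a factor $\log(1/t)$. For self-adjoint linear parts it is $(\log(1/t))^\kappa$, where $\kappa\in(1/2,1)$ is determined by an explicit equation in the step sizes. For cyclic projections onto $N\ge3$ subspaces we obtain $\kappa=1-1/N$, and we show that the square root property for ranges fails for a product of three orthogonal projections.

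## 1. Introduction

Let $H$ be a real Hilbert space. A mapping $A_j:H\to H$ is $\eta_j$-inverse strongly monotone, where $\eta_j>0$, if
$$\langle A_jx-A_jy,x-y\rangle\ge\eta_j\|A_jx-A_jy\|^2,\qquad\forall x,y\in H.$$
Consider $N$ such mappings whose set $\Omega$ of common zeros is nonempty. Given step sizes $\lambda_j\in(0,2\eta_j)$ and a permutation $\sigma$ of $\{1,\dots,N\}$, called an *order*, put
$$W_\sigma=(I-\lambda_{\sigma(N)}A_{\sigma(N)})\cdots(I-\lambda_{\sigma(1)}A_{\sigma(1)}).$$

In 2017, two multistep schemes were proposed in [1] for common solutions of variational inequalities, equilibrium problems and a minimization problem. When the constraint set is $H$, the step sizes are constant, and the objective and equilibrium data vanish, they read
$$x_t=(I-s_tA)W_\sigma x_t+s_t\big(t\gamma Vx_t+(I-t\mu F)W_\sigma x_t\big),\tag{1.1}$$
$$x_{n+1}=(I-s_nA)W_\sigma x_n+s_n\big(\alpha_n\gamma Vx_n+(I-\alpha_n\mu F)W_\sigma x_n\big).\tag{1.2}$$
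Here $F,V$ are Lipschitzian, and $A$ is bounded and linear with $\langle Ax,x\rangle\ge\bar\gamma\|x\|^2$, $\bar\gamma\in(1,2)$. Theorems 3.2 and 3.4 of [1] give conditions for strong convergence to the unique $\tilde x\in\Omega$ satisfying
$$\langle(A-I)\tilde x,z-\tilde x\rangle\ge0,\qquad\forall z\in\Omega.\tag{1.3}$$
In particular, the limit does not depend on $\sigma$. We ask how far this conclusion extends from the limit to the rate of convergence on a given problem.

For anchored iterations, residual rates are obtained in [5], and norm rates under Hölder error bounds in [3]. The closest work concerns a product $T$ of orthogonal projections onto subspaces $M_j$. Badea and Seifert [2] proved that $\|T^nx\|=o(n^{-a})$ on the range of $(I-T)^a$, a space defined through the order of the factors. Following Borodin and Kopecká [4], Reich and Zalas [13] proved that $\|T^nx\|=O(n^{-1/2})$ on $\sum_jM_j^\perp$, a space independent of the order. In operator theory, Kato [9] showed that the powers of exponent $a<1/2$ of a maximal accretive operator and of its adjoint have the same domain. McIntosh [11] showed that this can fail at $a=1/2$, even for sectorial forms.

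We answer the question for affine $A_j$, with $s_t=t$, $s_n=c/(n+n_0)$, $c(\bar\gamma-1)>1$ and $\alpha_n=O(1/n)$. For $N\ge3$, let $\theta\in(0,\pi/2)$ and $\kappa$ be determined by
$$\sum_{j=1}^N\arctan\Big(\frac{\lambda_j}{2\eta_j-\lambda_j}\tan\theta\Big)=\pi,\qquad\kappa=1-\frac\theta\pi.\tag{1.4}$$
If $\lambda_j=\eta_j$ for all $j$, then $\kappa=1-1/N$. The following table holds for (1.1), and for (1.2) with $1/n$ in place of $t$.

| Error in one order | Error in every order |
|---|---|
| $O(t^a)$, $0<a<1/2$ | $O(t^a)$ |
| $O(\sqrt t)$ | $O(\sqrt t\,\log(1/t))$ |
| $O(\sqrt t)$, self-adjoint linear parts | $O(\sqrt t\,(\log(1/t))^\kappa)$ |
| $O(t^a)$, $1/2<a\le1$ | $O(\sqrt t)$ |

For every $N\ge3$ and every choice of step sizes, both logarithmic bounds are attained in $\ell^2$, up to a constant and along a subsequence. In the last row, $\sqrt t$ cannot be replaced by any fixed function that is $o(\sqrt t)$.

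The first and last rows are close in spirit to [9, 13]. The main contribution is the pair of exact bounds at the threshold. Our examples lie within the setting of [1], so they also limit any improvement of its theorems for nonlinear data. We claim upper bounds only for affine data.

## 2. Preliminaries

We write $u\lesssim v$ if $u$ is at most a constant multiple of $v$. In this section Hilbert spaces are complex, and
$$\Sigma_\phi=\{0\}\cup\{z:|\arg z|\le\phi\}.$$
A bounded operator $R$ is called *$\phi$-sectorial* if $\langle Rx,x\rangle\in\Sigma_\phi$ for all $x$. We put $\operatorname{Re}R=(R+R^*)/2$ and $\operatorname{Im}R=(R-R^*)/(2i)$.

Suppose that $\operatorname{Re}R\ge\varepsilon I$ for some $\varepsilon>0$. We use the following standard facts [8]. The powers $R^\zeta$ form an entire group, and for $0<a<1$,
$$R^{-a}=\frac{\sin\pi a}{\pi}\int_0^\infty r^{-a}(rI+R)^{-1}dr,\qquad R^{a}=\frac{\sin\pi a}{\pi}\int_0^\infty r^{a-1}R(rI+R)^{-1}dr.\tag{2.1}$$
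Von Neumann's inequality states that $\|g(R)\|\le\sup_{\operatorname{Re}z>0}|g(z)|$ for bounded holomorphic $g$.

The first lemma is a case of McIntosh's quadratic estimates [12].

**Lemma 2.1.** *If $R$ is bounded and $\operatorname{Re}R\ge\varepsilon I$ with $\varepsilon>0$, then*
$$\|R^{1/2}b\|^2\le49\int_0^\infty\|R(I+rR)^{-1}b\|^2dr.$$

*Proof.* Let $\psi(z)=z^{1/2}/(1+z)$. On the right half-plane $|\psi(z)|\le\min\{|z|^{1/2},|z|^{-1/2}\}$, so $\sum_{k\in\mathbb Z}|\psi(2^kz)|\le7$. Apply von Neumann's inequality to finite sums $\sum\pm\psi(2^krR^*)$, average over the signs, and integrate over $1\le r\le2$. This gives
$$\int_0^\infty\|\psi(rR^*)v\|^2\,\frac{dr}r\le49\|v\|^2.$$
Since $\int_0^\infty\psi(rR)^2\,dr/r=I$, the Cauchy–Schwarz inequality yields $\|v\|^2\le49\int_0^\infty\|\psi(rR)v\|^2\,dr/r$. Take $v=R^{1/2}b$. ∎

The next proof adapts Kato's use of the Schwarz lemma [9] so as to retain the angle.

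**Lemma 2.2.** *Let $R$ be $\phi$-sectorial, $0<\phi<\pi/2$, with $\operatorname{Re}R\ge I$ and $\|R\|\le e^\ell$, $\ell\ge2$. Then*
$$|\langle Rb,b\rangle|\le4e\,\ell^{2\phi/\pi}\|R^{1/2}b\|^2.$$

*Proof.* The property that $\langle Sx,x\rangle\in\Sigma_\phi\setminus\{0\}$ for all $x\ne0$ is preserved by inversion and positive combinations. By (2.1), it holds for $S=R^a$ whenever $|a|\le1$.

Put $U(\zeta)=(R^*)^{-\zeta}R^\zeta$ and let $\|v\|=1$. Then
$$\langle U(\zeta)v,v\rangle=\langle R^{2\operatorname{Re}\zeta}x,x\rangle,\qquad x=R^{-\bar\zeta}v.$$
Hence $g(\zeta)=\langle U(\zeta)v,v\rangle^{\pi/(2\phi)}$ is holomorphic for $|\zeta|<1/2$, with $\operatorname{Re}g\ge0$ and $g(0)=1$. By the Schwarz lemma, $|g(\zeta)|\le(1+2|\zeta|)/(1-2|\zeta|)$. The norm of an operator is at most twice its numerical radius, so
$$\|U(1/2-1/\ell)\|\le2\ell^{2\phi/\pi}.$$
Inserting $\|(rI+R)^{-1}\|\le1/(r+1)$ and $\|R(rI+R)^{-1}\|\le\min\{1,\|R\|/r\}$ in (2.1), we get $\|R^{-1/\ell}\|\le1$ and $\|R^{1/\ell}\|\le2e$. The result follows from
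$$U(1/2)=(R^*)^{-1/\ell}U(1/2-1/\ell)R^{1/\ell},\qquad\langle Rb,b\rangle=\langle U(1/2)R^{1/2}b,R^{1/2}b\rangle.\qquad∎$$

We also need a weighted isoperimetric inequality, obtained by iterating the classical Neuberg–Pedoe inequality.

**Lemma 2.3.** *Let $\beta_1,\dots,\beta_N>0$ have sum $\tau<\pi$. For vectors $d_j$, put $y_j=d_1+\dots+d_j$ and $y_0=0$. Then*
$$2\Big|\operatorname{Im}\sum_j\langle d_j,y_{j-1}\rangle\Big|\le\sum_j\cot\beta_j\,\|d_j\|^2-\cot\tau\,\|y_N\|^2.$$

*Proof.* For $\xi,\beta>0$ with $\xi+\beta<\pi$, we have
$$\begin{aligned}&\cot\xi\,\|y\|^2+\cot\beta\,\|d\|^2-\cot(\xi+\beta)\|y+d\|^2\pm2\operatorname{Im}\langle d,y\rangle\\&\quad=\frac1{\sin(\xi+\beta)}\Big[\frac{\sin\beta}{\sin\xi}\|y\|^2+\frac{\sin\xi}{\sin\beta}\|d\|^2-2\operatorname{Re}\big(e^{\pm i(\xi+\beta)}\langle d,y\rangle\big)\Big]\ge0.\end{aligned}$$
Take $y=y_{j-1}$, $d=d_j$, $\xi=\beta_1+\dots+\beta_{j-1}$, $\beta=\beta_j$, and sum over $j\ge2$. ∎

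The following matrices combine a dyadic diagonal with a convolution kernel, an idea that goes back to [11].

**Lemma 2.4.** *Let $0<\nu\le1$. For each $n\ge1$ there are a $(\nu\pi/2)$-sectorial operator $G$ on $\mathbb C^{n+1}$ and a basis $f_1,\dots,f_{n+1}$ such that*
$$Gf_k=4^{-k}f_k,\qquad\|f_k\|\lesssim1,\qquad\|G\|\lesssim1,\qquad\operatorname{Re}G\gtrsim4^{-n}I,$$
*and the vector $u=\sum_{k\le n}2^{-k}f_k$ satisfies*
$$\langle u,f_{n+1}\rangle\gtrsim2^{-n}n^{(1+\nu)/2},\qquad\langle u,G^{-1}u\rangle\ge n^{1+\nu}.$$
*The constants depend only on $\nu$.*

*Proof.* For compactly supported step functions define
$$\mathfrak a(g,h)=\nu(\nu+1)\iint_{x>y}(x-y)^{\nu-1}g(y)\overline{h(x)}\,dy\,dx.$$
The Fourier transform of $x_+^{\nu-1}e^{-\varepsilon x}$ is $\Gamma(\nu)(\varepsilon+i\xi)^{-\nu}$. Using Plancherel's theorem and letting $\varepsilon\downarrow0$, we get $\mathfrak a(g,g)\in\Sigma_{\nu\pi/2}$.

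Let $\chi_k=\mathbf 1_{(k-1,k)}$ for $k\le n$, let $\chi_{n+1}=n^{-(1+\nu)/2}\mathbf 1_{(n,2n)}$, and put $g_{kl}=\mathfrak a(\chi_k,\chi_l)$. Then $g_{kk}=1$, and $g_{kl}=0$ for $k>l$. For $k<l$ we have $0\le g_{kl}\le2$, where the upper bound comes from testing $\mathfrak a$ on $\chi_k-\chi_l$.

Set $d=4/\sin(\nu\pi/2)$ and choose the $f_k$ with
$$\|f_k\|^2=1+d,\qquad\langle f_k,f_l\rangle=2^{k-l}g_{kl}\quad(k<l).$$
This is possible because the off-diagonal row sums are at most $4$, so the proposed Gram matrix has spectrum in $[1,d+5]$. Define $Gf_k=4^{-k}f_k$. Then $\|G\|\lesssim1$. For $x=\sum c_k2^kf_k$ and $g=\sum c_k\chi_k$,
$$\langle Gx,x\rangle=\mathfrak a(g,g)+d\sum_k|c_k|^2+\sum_{k>l}4^{l-k}g_{lk}c_k\bar c_l.\tag{2.2}$$
The last sum has modulus at most $\frac23\sum|c_k|^2$, and the disc with center $d$ and radius $4$ lies in $\Sigma_{\nu\pi/2}$. Thus $G$ is $(\nu\pi/2)$-sectorial, and
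$$\operatorname{Re}\langle Gx,x\rangle\ge3\sum_k|c_k|^2\gtrsim4^{-n}\|x\|^2.$$
The choice $c_1=\dots=c_n=1$, $c_{n+1}=0$ in (2.2) gives $\langle u,G^{-1}u\rangle\ge n^{1+\nu}$. Finally,
$$\langle u,f_{n+1}\rangle=2^{-n-1}\sum_{k\le n}g_{k,n+1}\gtrsim2^{-n}\,n^{-(1+\nu)/2}\,n^2(2n)^{\nu-1}.\qquad∎$$

## 3. Main results

The standing assumptions of this section are as follows:

- each $A_j:H\to H$ is affine and $\eta_j$-inverse strongly monotone, $\Omega\ne\emptyset$, and $\omega_j:=\lambda_j/\eta_j\in(0,2)$;
- $A,F,V$ are as in Section 1, $\gamma$ and $\mu$ are constants, and $\tilde x$ solves (1.3);
- $s_t=t$ with $t$ small, $s_n=c/(n+n_0)$ with $n_0\ge1$ and $c_0:=c(\bar\gamma-1)>1$, and $\alpha_n=O(1/n)$.

Let $L_j$ be the linear part of $\lambda_jA_j$. Inverse strong monotonicity says that
$$\|L_jx\|^2\le\omega_j\langle L_jx,x\rangle,\qquad\forall x\in H.\tag{3.1}$$
This is equivalent to $\|I-2L_j/\omega_j\|\le1$. Hence $L_j^*$ also satisfies (3.1), and $\|I-L_j\|\le1$. Put
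$$T_\sigma=(I-L_{\sigma(N)})\cdots(I-L_{\sigma(1)}),\qquad D_\sigma=I-T_\sigma,\qquad b=(I-A)\tilde x,$$
$$K_\sigma(s)=K_\sigma(s;b)=\inf_{v\in H}\big(\|b-D_\sigma v\|+s\|v\|\big).$$
This $K$-functional is subadditive in $b$ and is at most $\|b\|$. Describing ergodic rates through the range of $I-T$ is classical; see [6].

**Proposition 3.1.** *For small $t$ and large $n$,*
$$K_\sigma(t)\lesssim\|x_t-\tilde x\|+t,\qquad K_\sigma(1/n)\lesssim\max_{n\le k\le2n}\|x_k-\tilde x\|+1/n.\tag{3.2}$$
*If $\varrho(s)=s^a(\log(1/s))^p$ with $0<a\le1$ and $p\ge0$, then the following are equivalent:*
$$K_\sigma(s)=O(\varrho(s)),\qquad\|x_t-\tilde x\|=O(\varrho(t)),\qquad\|x_n-\tilde x\|=O(\varrho(1/n)).$$

When these conditions hold, we say that *$\sigma$ has rate $\varrho$*.

*Proof.* Omit $\sigma$ and put $B=A-I$. Then $\|I-sB\|\le1-(\bar\gamma-1)s+O(s^2)$. The right sides of (1.1) and (1.2) have Lipschitz constants of the same form and move $\tilde x$ by $O(s)$. So $x_t$ is well defined, and $\{x_t\}$ and $\{x_n\}$ are bounded. The errors $e=x-\tilde x$ satisfy
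$$e_t=(I-tB)Te_t+tb+O(t^2),\qquad e_{k+1}=(I-s_kB)Te_k+s_kb+O(s_k^2).$$
The first relation gives $b-D(e_t/t)=BTe_t+O(t)$. Summing the second over $n\le k<2n$ gives
$$\Big(\sum s_k\Big)b-D\sum e_k=e_{2n}-e_n+\sum s_kBTe_k+O(1/n).$$
Since $\sum s_k\to c\log2$, we obtain (3.2).

Conversely, fix $v$. The vector $y=e_t-tv$ satisfies
$$y=(I-tB)Ty+t(b-Dv)-t^2BTv+O(t^2).$$
Taking the infimum over $v$, we get $\|e_t\|\lesssim K(t)+t$. Similarly, $y_k=e_k-s_kv$ satisfies
$$y_{k+1}=(I-s_kB)Ty_k+s_k(b-Dv)-s_k^2BTv+(s_k-s_{k+1})v+O(s_k^2).$$
Therefore, for $n\le k\le2n$,
$$\|e_k\|\le(1+O(1/n))(n/k)^{c_0}\|e_n\|+O\big(K(1/n)+1/n\big).$$
As $2^{-c_0}<1/2$ and $\varrho(s/2)\ge\varrho(s)/2$, induction along the powers of two completes the proof. ∎

We now compare two orders. The integral below is the one in the Maxwell–Woodroofe condition, and (3.7) is a version of the resolvent argument in [10, 14].

**Theorem 3.2.** *For any orders $\sigma,\sigma'$, any $b\in H$ and $0<s\le1$,*
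$$K_{\sigma'}(s)\lesssim\sqrt s\,\Big(\|b\|+\int_s^1K_\sigma(r)\,r^{-3/2}dr\Big).\tag{3.3}$$
*Consequently, if one order has rate $s^a$, then every order has rate $s^a$ when $a<1/2$, rate $\sqrt s\log(1/s)$ when $a=1/2$, and rate $\sqrt s$ when $a>1/2$.*

*Proof.* We may assume $b\ne0$. Put $q(x)=\sum_j\langle L_jx,x\rangle$. Fix an order and relabel so that it is the natural one. Let
$$z_0=x,\qquad d_j=L_jz_{j-1},\qquad z_j=z_{j-1}-d_j,\qquad y_j=x-z_j.$$
Then $y_N=Dx$, and
$$\langle Dx,x\rangle=\sum_j\langle d_j,z_{j-1}\rangle+\sum_j\langle d_j,y_{j-1}\rangle,\qquad2\operatorname{Re}\sum_j\langle d_j,y_{j-1}\rangle=\|Dx\|^2-\sum_j\|d_j\|^2.\tag{3.4}$$
By (3.1),
$$2\langle Dx,x\rangle\ge\sum_j(2-\omega_j)\langle L_jz_{j-1},z_{j-1}\rangle\gtrsim\sum_j\|d_j\|^2.$$
Since $x=z_{j-1}+y_{j-1}$ and $\langle L_j\cdot,\cdot\rangle^{1/2}$ is a bounded seminorm, it follows that $q(x)\lesssim\langle D_\sigma x,x\rangle$ for every order.

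The operator $D_\sigma-D_{\sigma'}$ is a signed sum of products of at least two of the $L_j$. Applying (3.1) to the rightmost factor and to the adjoint of the leftmost, we get
$$|\langle(D_\sigma-D_{\sigma'})x,y\rangle|\lesssim\sqrt{q(x)q(y)}.$$

Let $R_\sigma(s)=(sI+D_\sigma)^{-1}$ and $\Phi_\sigma(s)=\langle R_\sigma(s)b,b\rangle$. Both $sR_\sigma(s)$ and $R_\sigma(s)D_\sigma$ have norm at most one. Together with the choice $v=R_\sigma(s)b$, this gives
$$s\|R_\sigma(s)b\|\le K_\sigma(s)\le2s\|R_\sigma(s)b\|.\tag{3.5}$$
For $w=R_\sigma(s)b$, and also for $w=R_\sigma(s)^*b$, we have $\Phi_\sigma(s)=s\|w\|^2+\langle D_\sigma w,w\rangle$. Thus
$$s\|w\|^2\le\Phi_\sigma(s),\qquad q(w)\lesssim\Phi_\sigma(s).$$
The resolvent identity now yields
$$\Phi_{\sigma'}-\Phi_\sigma=\langle(D_\sigma-D_{\sigma'})R_\sigma b,R_{\sigma'}^*b\rangle\lesssim\sqrt{\Phi_\sigma\Phi_{\sigma'}}.$$
Hence $\Phi_{\sigma'}\lesssim\Phi_\sigma$, and
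$$K_{\sigma'}(s)\lesssim\sqrt{s\,\Phi_\sigma(s)}.\tag{3.6}$$
Finally, $\frac d{ds}\Phi_\sigma=-\langle R_\sigma b,R_\sigma^*b\rangle$, so
$$\Big|\frac d{ds}\sqrt{\Phi_\sigma(s)}\Big|\le\tfrac12K_\sigma(s)s^{-3/2}.\tag{3.7}$$
Integrating and using $\Phi_\sigma(1)\le\|b\|^2$, we obtain (3.3). ∎

**Remark 3.3.** If $b=\sum L_jv_j$, then $\Phi_\sigma=\sum\langle L_j^*R_\sigma b,v_j\rangle\lesssim\sqrt{\Phi_\sigma}$. Hence $K_\sigma(s)=O(\sqrt s)$ for every order, in agreement with [13].

For $N=2$ and $\sigma$ the natural order, the other order satisfies $(I-L_1)D_\sigma=D_{\sigma'}(I-L_1)$. Writing an arbitrary $b$ as $(I-L_1)b+L_1b$, we get $K_{\sigma'}(s)\le K_\sigma(s)+O(\sqrt s)$. So no logarithm is lost with two factors.

**Theorem 3.4.** *Let $N\ge3$, let the $L_j$ be self-adjoint, and let $\kappa$ be given by (1.4). If one order has rate $\sqrt s$, then every order has rate $\sqrt s\,(\log(1/s))^\kappa$.*

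*Proof.* Equation (1.4) is symmetric in $j$, so we may assume that the natural order has rate $\sqrt s$. We omit its subscript and complexify $H$.

Let $s$ be small and set
$$\ell=\log(1/s),\qquad\theta'=\theta-1/\ell,\qquad\rho_j=\frac{2-\omega_j}{\omega_j},\qquad\beta_j=\arctan\frac{\tan\theta'}{\rho_j}.$$
The sum in (1.4) has positive derivative in $\theta$, so $\tau=\sum\beta_j$ satisfies $\pi-\tau\gtrsim1/\ell$. Hence $-\cot\tau\lesssim\ell$.

In (3.4), the numbers $\langle d_j,z_{j-1}\rangle$ are real and at least $\|d_j\|^2/\omega_j$. Therefore $2\operatorname{Re}\langle Dx,x\rangle\ge\sum\rho_j\|d_j\|^2$. Since $\cot\beta_j=\rho_j\cot\theta'$, Lemma 2.3 gives
$$|\operatorname{Im}\langle Dx,x\rangle|\le\cot\theta'\,\big(\operatorname{Re}\langle Dx,x\rangle+\Lambda\|Dx\|^2\big),\tag{3.8}$$
where $\Lambda$ is independent of $x$ and $1\le\Lambda\lesssim\ell$.

Put $S=R(s)+\Lambda I$. For $y=(sI+D)x$ we have $\|y\|\ge\|Dx\|$ and
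$$\langle Sy,y\rangle=\overline{\langle Dx,x\rangle}+s\|x\|^2+\Lambda\|y\|^2.$$
By (3.8), $S$ is $(\pi/2-\theta')$-sectorial. Also $\operatorname{Re}S\ge I$ and $\|S\|\le e^{2\ell}$.

With $r'=r/(1+r\Lambda)$,
$$S(I+rS)^{-1}=\frac{R(s+r')+\Lambda(I+r'R(s))^{-1}}{1+r\Lambda},\qquad dr'=\frac{dr}{(1+r\Lambda)^2}.$$
The hypothesis and (3.5) give $\|R(r)b\|^2\lesssim1/r$. By Lemma 2.1,
$$\|S^{1/2}b\|^2\lesssim\int_0^{1/\Lambda}\big(\|R(s+r')b\|^2+\Lambda^2\|b\|^2\big)\,dr'\lesssim\ell.$$
Since $\ell^{1/\ell}$ is bounded, Lemma 2.2 yields
$$\Phi(s)\le|\langle Sb,b\rangle|\lesssim\ell^{1-2\theta'/\pi}\,\ell\lesssim\ell^{2\kappa}.$$
The conclusion follows from (3.6). ∎

To prove sharpness, we show that every $(\pi/2-\theta)$-sectorial matrix is the leading term of a sweep of relaxed projections. The construction follows a polygon inscribed in a circle, which is the limiting equality case of Lemma 2.3.

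**Lemma 3.5.** *Let $N\ge3$, $\phi=\pi/2-\theta$ and $0<h\le1$. Let $E$ be $\phi$-sectorial on a finite-dimensional complex Hilbert space $X$, and put $\iota x=(x,0,0)\in X^3$. There are orthogonal projections $Q_j$ on $X^3$ and a linear map $J:X\to X^3$ with $\iota^*J=I$ such that*
$$\big(I-(I-\omega_NQ_N)\cdots(I-\omega_1Q_1)\big)J=h^2\iota E+O(h^3),$$
$$(I-\omega_jQ_j)\cdots(I-\omega_1Q_1)J=\iota+O(h),\qquad0\le j\le N.$$
*The constants depend only on the $\omega_j$ and on a bound for $\|E\|$.*

*Proof.* Let $\rho_j=(2-\omega_j)/\omega_j$ and $\beta_j=\arctan(\rho_j^{-1}\tan\theta)$, so that $\sum\beta_j=\pi$. Put
$$\zeta_j=e^{2i(\beta_1+\dots+\beta_j)},\qquad\delta_j=\zeta_{j-1}-\zeta_j,\qquad m_j=\zeta_{j-1}-\delta_j/\omega_j.$$
Then $\zeta_0=\zeta_N=1$, and
$$-\bar m_j\delta_j=2\rho_j\sin^2\beta_j+i\sin2\beta_j=\frac{\sin2\beta_j}{\cos\theta}\,e^{i\phi}.$$
Let $g=\sum_j\sin(2\beta_j)/\cos\theta>0$. By sectoriality there are positive semidefinite operators $Y_\pm$ with
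$$Y_\pm^2=\frac1{2g}\Big(\frac{\operatorname{Re}E}{\cos\phi}\pm\frac{\operatorname{Im}E}{\sin\phi}\Big).$$
Define $Z(\zeta)x=(\zeta Y_+x,\bar\zeta Y_-x)\in X^2$. Then
$$-\sum_jZ(m_j)^*Z(\delta_j)=g\,(e^{i\phi}Y_+^2+e^{-i\phi}Y_-^2)=E.\tag{3.9}$$

Let $Q_j$ be the orthogonal projection on $X\oplus X^2$ whose kernel is the graph of $hZ(m_j)$. Explicitly,
$$Q_j(0,y)=(-hZ(m_j)^*y',\,y'),\qquad y'=\big(I+h^2Z(m_j)Z(m_j)^*\big)^{-1}y.$$
Put $J_jx=(x,hZ(\zeta_j)x)$. The choice of $m_j$ gives $\omega_jQ_jJ_{j-1}x=Q_j(0,hZ(\delta_j)x)$. Therefore
$$(I-\omega_jQ_j)J_{j-1}=J_j\big(I+h^2Z(m_j)^*Z(\delta_j)\big)+O(h^3).$$
Compose these relations, use (3.9), and take $J=J_0=J_N$. ∎

Below, $D,K$ refer to the natural order and $D_{\rm rev},K_{\rm rev}$ to the reversed order. Thus
$$D_{\rm rev}^*=I-(I-L_N^*)\cdots(I-L_1^*).$$
From $\langle b,z\rangle=\langle b-D_{\rm rev}v,z\rangle+\langle v,D_{\rm rev}^*z\rangle$ we obtain
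$$K_{\rm rev}(s)\ge\frac{\langle b,z\rangle}{\max\{\|z\|,\ \|D_{\rm rev}^*z\|/s\}},\qquad z\ne0.\tag{3.10}$$

To specify an example, it suffices to give linear $L_j$ satisfying (3.1) and a vector $b\in\overline{\operatorname{Ran}D}$. Indeed, put $\tilde x=(I-A)^{-1}b$ and $A_jx=\lambda_j^{-1}L_j(x-\tilde x)$. Then $\Omega-\tilde x=\bigcap\ker L_j=\bigcap\ker L_j^*$ is orthogonal to $b$, so (1.3) holds. Complex spaces are regarded as real ones with inner product $\operatorname{Re}\langle\cdot,\cdot\rangle$.

**Theorem 3.6.** *Let $H=\ell^2$ and $N\ge3$, and fix all the data except the mappings $A_j$. Let $p=\kappa$ or $p=1$. There are affine $\eta_j$-inverse strongly monotone mappings $A_j$ with a common zero such that the natural order has rate $\sqrt s$, while in the reversed order, for every $x_0$,*
$$\limsup_{t\to0}\frac{\|x_t-\tilde x\|}{\sqrt t\,(\log(1/t))^p}>0,\qquad\limsup_{n\to\infty}\frac{\sqrt n\,\|x_n-\tilde x\|}{(\log n)^p}>0.$$
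*For $p=\kappa$, each $L_j/\omega_j$ can be taken to be an orthogonal projection.*

*Proof.* For large $n$ put $h=4^{-n}$. We first construct a finite-dimensional block with the following ingredients: operators $G,G^\sharp$ on a space $X$; vectors $f_1,\dots,f_n,f\in X$ of bounded norm; operators $L_j$ on $X^3$ satisfying (3.1); and a map $J$ of bounded norm with $\iota^*J=I$. With $u=\sum_{k\le n}2^{-k}f_k$, we require
$$DJ=h^2\iota G+O(h^3),\qquad D_{\rm rev}^*J=h^2\iota G^\sharp+O(h^3),\tag{3.11}$$
$$Gf_k=4^{-k}f_k,\qquad\|G^\sharp f\|\lesssim4^{-n},\qquad\operatorname{Re}\langle u,f\rangle\gtrsim2^{-n}n^p.\tag{3.12}$$
All constants are independent of $n$.

*Step 1: the block for $p=\kappa$.* Apply Lemma 2.4 with $\nu=1-2\theta/\pi$, so that $(1+\nu)/2=\kappa$. Apply Lemma 3.5 with $E=G$. Take $L_j=\omega_jQ_j$, $G^\sharp=G$ and $f=f_{n+1}$. Since $D_{\rm rev}^*=D$, both (3.11) and (3.12) hold.

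*Step 2: the block for $p=1$.* Apply Lemma 2.4 with $\nu=1$. Adjoin an orthogonal unit vector $e$ and set $Ge=4^{-n}e$. Put
$$P=\operatorname{Re}G,\qquad|x|_P=\langle Px,x\rangle^{1/2},\qquad w=G^{-1}u,\qquad g=Pw/|w|_P.$$
Then $|w|_P\ge n$ and $g\perp e$. Both $|\langle x,g\rangle|$ and $2^{-n}|\langle x,e\rangle|$ are at most $|x|_P$. Hence the skew-adjoint operator
$$Sx=\varepsilon2^{-n}\big(\langle x,g\rangle e-\langle x,e\rangle g\big)$$
satisfies $|\langle Sx,x\rangle|\le2\varepsilon|x|_P^2$.

Fix $\varepsilon>0$, independently of $n$, so small that Lemma 3.5 applies to $E=P/2+S$ with the parameters $\omega_j/2$. Put $E'=G-E$ and
$$L_j=\tfrac12\omega_jQ_j\quad(j<N),\qquad L_N=\tfrac12\omega_NQ_N+h^2\iota E'\iota^*.$$
Since $\|E'\|\lesssim1$ and $\operatorname{Re}E'=P/2\gtrsim4^{-n}I$, we have
$$\|h^2E'x\|^2\lesssim4^{-n}\operatorname{Re}\langle h^2E'x,x\rangle.$$
For large $n$, both summands of $L_N$ thus satisfy (3.1) with constant $\omega_N/2$, and so $L_N$ satisfies it with constant $\omega_N$. The two estimates of Lemma 3.5 give (3.11) with
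$$G^\sharp=E+E'^*=G^*+2S.$$

Let $y=(G^*)^{-1}g$. Then $y\perp e$ and $|y|_P^2=\operatorname{Re}\langle g,y\rangle\le|y|_P$. So $|y|_P\le1$ and $\|y\|\lesssim2^n$. The vector $f=e+2\varepsilon2^{-n}y$ has bounded norm, and
$$G^\sharp f=4^{-n}\big(1+4\varepsilon^2\langle y,g\rangle\big)e,\qquad\langle u,f\rangle=2\varepsilon2^{-n}|w|_P\ge2\varepsilon2^{-n}n.$$
This proves (3.12).

*Step 3: assembling the blocks.* Take the orthogonal sum of the blocks over all large powers of two $n$, and identify it with $\ell^2$. In block $n$, define
$$v_{2n+k}=2^{2n+k}Jf_k\quad(1\le k\le n),\qquad b_n=\sum_{k=1}^nDv_{2n+k}.$$
By (3.11), $Dv_{2n+k}=h2^{-k}\iota f_k+O(h^22^k)$. Thus $\|v_m\|\lesssim2^m$ and $\|Dv_m\|\lesssim2^{-m}$. The index ranges $(2n,3n]$ are disjoint. Hence $b=\sum_nb_n$ lies in $\overline{\operatorname{Ran}D}$, and
$$K(s)\lesssim\sum_{m\ge1}\min\{2^{-m},s2^m\}\lesssim\sqrt s.\tag{3.13}$$

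On the other hand, $b_n=h\iota u+O(8^{-n})$. For $z=Jf$ in block $n$, (3.11) and (3.12) give
$$\|z\|\lesssim1,\qquad\|D_{\rm rev}^*z\|\lesssim64^{-n},\qquad\operatorname{Re}\langle b,z\rangle\gtrsim8^{-n}n^p$$
when $n$ is large. By (3.10),
$$K_{\rm rev}(64^{-n})\gtrsim8^{-n}n^p.\tag{3.14}$$
Both lower bounds now follow from (3.2). ∎

**Theorem 3.7.** *Let $H=\ell^2$ and $N\ge2$, and fix all the data except the $A_j$. Let $\delta$ be positive and nondecreasing, with $\delta(s)\to0$ as $s\to0$. The $A_j$ can be chosen, with each $L_j/\omega_j$ an orthogonal projection, so that the natural order has rate $s$, while in the reversed order the errors are neither $O(\delta(t)\sqrt t)$ nor $O(\delta(1/n)/\sqrt n)$.*

*Proof.* In $\mathbb R^2$, let $Q_1$ and $Q_2$ project onto the lines spanned by $(\sin h,\cos h)$ and $v=(0,1)$. Let $Q_j=0$ for $j>2$ and $L_j=\omega_jQ_j$. With $\tau=1-(1-\omega_1)(1-\omega_2)>0$,
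$$D_{\rm rev}^*=D=\begin{pmatrix}0&\omega_1h\\\omega_1(1-\omega_2)h&\tau\end{pmatrix}+O(h^2).$$
For $z=(1,-\omega_1(1-\omega_2)h/\tau)$ we get $Dz=O(h^2)$ and $\langle Dv,z\rangle=\omega_1\omega_2h+O(h^2)$.

Choose reciprocals of integers $h_m$ with $h_m+\delta(h_m^2)\le4^{-m}$. Form the orthogonal sum of the corresponding planes and put $b=D\big((2^{-m}v)_m\big)$. Then $K(s)\lesssim s$, whereas (3.10) gives $K_{\rm rev}(h_m^2)\gtrsim2^{-m}h_m$ for large $m$. By (3.2), either of the excluded bounds would give $K_{\rm rev}(h_m^2)\lesssim4^{-m}h_m$, a contradiction. ∎

We end with the consequences for the method of cyclic projections.

**Corollary 3.8.** *Let $N\ge3$. For closed subspaces $M_1,\dots,M_N$ with intersection $M$, let $T=P_{M_N}\cdots P_{M_1}$, and let $T'$ be the product in any other order.*

*(i) If $\|T^nx-P_Mx\|=O(n^{-1/2})$, then*
$$\|T'^nx-P_Mx\|=O\big(n^{-1/2}(\log n)^{1-1/N}\big).$$
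*In $\ell^2$, the conclusion can fail with $o$ in place of $O$, even for $T'=T^*$.*

*(ii) There are subspaces of $\ell^2$ for which $\operatorname{Ran}(I-T)^{1/2}$ is contained neither in $\operatorname{Ran}(I-T^*)^{1/2}$ nor in $\sum_jM_j^\perp$.*

*Proof.* Take $L_j=I-P_{M_j}$ and $\omega_j=1$, so that $\kappa=1-1/N$.

(i) Every finite product $T$ of orthogonal projections satisfies $\sup_nn\|T^n(I-T)\|<\infty$; see [7, 2]. For $b=x-P_Mx$, this fact and the identity $b=T^nb+D\sum_{k<n}T^kb$ give
$$\|T^nb\|\lesssim K(1/n)\le\|T^nb\|+\frac1n\sum_{k<n}\|T^kb\|.$$
The same holds in every order. Now apply Theorem 3.4 for the upper bound, and (3.13) and (3.14) for its sharpness.

(ii) In the example with $p=\kappa$, replace $b$ by $b'=\sum_nn^{-r}b_n$, where $1/2<r<\kappa$. The computations in Step 3 give
$$K(s;b')\lesssim\sum_mm^{-r}\min\{2^{-m},s2^m\}\lesssim\frac{\sqrt s}{(\log(1/s))^r},\qquad K_{\rm rev}(64^{-n};b')\gtrsim8^{-n}n^{\kappa-r}.$$
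By the first estimate and (3.5), $\int_0^\infty\|R(s)b'\|^2ds<\infty$. Lemma 2.1, applied to $R(s)$, shows that $(sI+D)^{-1/2}b'$ stays bounded as $s\to0$. Since $(sI+D)^{1/2}\to D^{1/2}$ in norm, any weak cluster point $v$ satisfies $D^{1/2}v=b'$.

By the second estimate, $K_{\rm rev}(s;b')\ne O(\sqrt s)$. So $b'\notin\sum M_j^\perp$ by Remark 3.3. Also $b'\notin\operatorname{Ran}(D^*)^{1/2}$, by (3.5) and the standard bound $\|(sI+D^*)^{-1}(D^*)^{1/2}\|\lesssim s^{-1/2}$ [8]. ∎
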